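\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=30truemm,bottom=30truemm,left=25truemm,right=25truemm]{geometry}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cl}{{\rm cl}}
\newcommand{\conv}{{\rm conv}}
\newcommand{\median}{{\rm median}}
\newcommand{\step}{{\rm step}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{Classifying the coefficient families of integer linear systems\\ that are characterized by closedness under operations}
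\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many tractable classes of constraints can be recognized from the operations under which their solution sets are closed.
Over the integers, Kimura, Makino, Yamada, and Yoshizumi characterized the solution sets of unit-two-variable-per-inequality (UTVPI) systems by the median and directed discrete midpoint operations.
In this paper, we determine which classes of linear systems have a characterization by operations, among all classes that are specified by admissible coefficient vectors and allow variable bounds, renaming of variables, and arbitrary right-hand sides.
They are the UTVPI class and the classes obtained from difference constraints by adding finitely many integer packing vectors, or finitely many integer covering vectors, together with the vectors that arise by identifying or fixing variables.
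In each case one operation suffices.
If only finite sets are to be characterized, there are exactly three maximal classes: UTVPI systems, Horn systems in which each positive coefficient divides the rest of its row, and the mirror images of the latter.
We also determine all sets of operations that characterize UTVPI systems.
In particular, the mean of three integers, rounded to the nearest integer, does so by itself.
\end{abstract}

\section{Introduction}

This paper concerns the integer solutions of systems of linear inequalities, and asks when the form of the inequalities can be recognized from the operations that preserve the solutions.
The classical case is that of difference constraint (DC) systems, which consist of inequalities $x_i-x_j\ge c$ and $\pm x_i\ge c$.
Their integer solution sets are exactly the sets closed under $\lceil\frac{x+y}{2}\rceil$ and $\lfloor\frac{x+y}{2}\rfloor$~\cite{Murota03}.
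Kimura, Makino, Yamada, and Yoshizumi~\cite{KMYY24} obtained a corresponding theorem for unit-two-variable-per-inequality (UTVPI) systems, where $\pm x_i\pm x_j\ge c$ is allowed: the relevant operations are the median and the directed discrete midpoint.
They later showed that single-variable-per-inequality (SVPI) and two-variable-per-inequality (TVPI) systems have no characterization of this kind~\cite{KMYY26}.

These results treat one class at a time.
We consider every class that is specified by a \emph{coefficient family}, that is, a set of admissible left-hand sides.
We require only that variables may be bounded and renamed and that right-hand sides are arbitrary.
The coefficients may be real, and an inequality may have any number of variables.
We extend the theorem of~\cite{KMYY24} in three ways.

First, we list all families that are characterized by closedness under operations (Theorem~\ref{thm:all}).
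Besides UTVPI, they are the extensions of DC by finitely many integer packing vectors, or by finitely many integer covering vectors, that are closed under identifying and fixing variables.
Each of them is characterized by a single operation, which does not depend on the dimension.
For example, for every fixed $k$ this applies to DC inequalities together with
\begin{equation}\label{eq:ksum}
x_{i_1}+\dots+x_{i_\ell}\le c\qquad(\ell\le k,\ \text{indices not necessarily distinct}).
\end{equation}
For $k\ge3$ these solution sets need not be 2-decomposable, i.e., determined by their two-dimensional projections, so they lie outside the framework of~\cite{KMYY24,KMYY26}.

Second, we solve the same problem when only finite sets are to be characterized (Theorem~\ref{thm:finite}).
There are then exactly three maximal families: UTVPI, \emph{monic Horn}, and the mirror image of monic Horn.
Here an inequality $a\cdot x\ge\beta$ is \emph{Horn} if $a$ has at most one positive entry, and monic Horn if, in addition, such an entry divides all the others.
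The operations for monic Horn systems are built from addition and rounded division, and no finite set of operations suffices (Theorem~\ref{thm:horn}).
Promising in advance that the set consists of the integer points of a polytope adds only the trivial case of families that represent all such sets.
In particular, even under this promise no operations characterize TVPI or Horn systems.
This gives a negative answer to the question on Horn polyhedra and the minimum operation raised in~\cite[Section~6]{KMYY24}.

Third, we determine all sets of operations that characterize UTVPI systems (Theorem~\ref{thm:bases}).
The pair found in~\cite{KMYY24} is one instance, and the rounded mean of three integers is another.
The proof shows that, for a connected set, the two operations of~\cite{KMYY24} need to be checked only on points at $\ell_\infty$-distance at most two (Theorem~\ref{thm:local}).

\subsection*{Related work}

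Over $\{0,1\}$, the classes of relations defined by closedness are all known from Post's classification~\cite{Post41}.
Our families are integer counterparts of the following Boolean classes (see also~\cite{Sch78}).
\begin{itemize}
\item UTVPI systems correspond to 2-CNFs, whose solution sets are those closed under majority.
\item Monic Horn systems correspond to Horn CNFs, whose solution sets are those closed under minimum.
\item DC systems extended by \eqref{eq:ksum} correspond to CNFs made of unit clauses, implications between two variables, and negative clauses of length at most $k$.
\end{itemize}

Over the rationals, the semilinear sets closed under the maximum and under the median were described by Bodirsky and Mamino~\cite{BoM18a,BoM18b}.
Over the integers, the closest results, apart from those already mentioned, are as follows.
\begin{itemize}
\item Tamura and Tsurumi~\cite{TaT21} introduced the directed discrete midpoint. By their Theorem~4.1, a set closed under it is closed under the operation $\step$ that we use in Section~\ref{sec:utvpi}.
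\item A median-closed set of integer points of a polytope need not be TVPI-representable~\cite{KMYY24}. Corollary~\ref{cor:no} excludes every choice of operations.
\item Fourier--Motzkin elimination is exact over the integers when the eliminated variable has unit coefficient in all its lower bounds (see, e.g.,~\cite{Pugh92}). Our notion of a stable family is based on this fact.
\end{itemize}

Several tools are also borrowed.
Lemma~\ref{lem:interpolation} is an explicit form, for our families, of the interpolation argument behind the Galois connection between operations and relations~\cite{Gei68}.
Lemma~\ref{lem:local} uses sign-compatible decompositions in the manner of~\cite{Gra75,CGST86}.
The operations in Theorem~\ref{thm:horn} are special Chv\'atal functions in the sense of Blair and Jeroslow~\cite{BlJ82}, and we obtain them from cutting-plane proofs as in their duality theory.

\subsection*{Outline}

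Section~\ref{sec:prelim} fixes the terminology.
Section~\ref{sec:closure} proves three lemmas that connect coefficient families with operations.
Section~\ref{sec:classification} contains the classification theorems.
Section~\ref{sec:utvpi}, which depends only on Section~\ref{sec:prelim}, determines the operations for UTVPI systems.
Section~\ref{sec:conclusion} states some remaining questions.

\section{Preliminaries}
\label{sec:prelim}

We write $[n]=\{1,\dots,n\}$, $e_i$ for the $i$th unit vector, $\one$ for the all-one vector, $\one_J$ for the indicator vector of $J$, and $\|\cdot\|$ for the $\ell_\infty$-norm.
Distances and diameters refer to this norm.
The projection onto the coordinates in $I$ is $\pi_I$, and $(a,b)$ denotes the concatenation of $a$ and $b$.

\begin{definition}[Closedness]
A set $S\subseteq\Z^n$ is \emph{closed under} an operation $f:\Z^k\to\Z$, or $f$ \emph{preserves} $S$, if $f(x^{(1)},\dots,x^{(k)})\in S$ for all $x^{(1)},\dots,x^{(k)}\in S$, where $f$ acts componentwise.
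For a set $F$ of operations, $S$ is \emph{$F$-closed} if every $f\in F$ preserves it.
\end{definition}

Intersections and increasing unions of $F$-closed sets are $F$-closed.
So is every set defined from $F$-closed sets and equalities between variables by conjunction and existential quantification over $\Z$.
We use these standard facts freely.

\begin{definition}
An operation $f$ is \emph{trivial} if there is $j$ such that $f(y)=y_j$ for all $y$.
It is \emph{regular} if it is monotone, $f(0)=0$, and $f(y+\one)=f(y)+1$ for all $y$.
It is \emph{odd} if $f(-y)=-f(y)$ for all $y$.
\end{definition}

A regular operation satisfies $\min_j y_j\le f(y)\le\max_j y_j$, and it preserves a set if and only if it preserves the integer translates of that set.
The \emph{directed discrete midpoint} $\mu(x,y)$ is $\frac{x+y}{2}$ rounded toward $x$.
Both $\mu$ and the ternary operation $\median$ are regular and odd.

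\begin{definition}[Coefficient family]
A \emph{coefficient family}, or simply a \emph{family}, is a set $\cA\subseteq\bigcup_{n\ge1}\R^n$ that contains $(0)$, $(1)$, and $(-1)$ and is closed under multiplication by positive reals, permutation of entries, and insertion and deletion of zero entries.
A set $S\subseteq\Z^n$ is \emph{$\cA$-representable} if it is the set of integer solutions of finitely many inequalities $a\cdot x\ge\beta$ with $a\in\cA\cap\R^n$ and $\beta\in\R$.
\end{definition}

A vector $a'\in\R^m$ is a \emph{minor} of $a\in\R^n$ if there are pairwise disjoint, possibly empty, sets $I_1,\dots,I_m\subseteq[n]$ with $a'_j=\sum_{i\in I_j}a_i$.
Taking a minor corresponds to identifying some variables and fixing others to zero.

\begin{definition}
We use the following families, each of which is the smallest family containing the listed vectors.
\begin{itemize}
\item The \emph{DC family} $\cD$: the vector $(1,-1)$.
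\item The \emph{UTVPI family} $\cU$: the vectors $(1,-1)$, $(1,1)$, and $(-1,-1)$.
\item The \emph{monic Horn family} $\cH$: all nonpositive real vectors, and all $(1,-p)$ with $p$ a nonnegative integer vector.
\item The \emph{packing family} $\cP_B$, for a finite set $B$ of nonnegative integer vectors: the vector $(1,-1)$ and all minors of $-b$ for $b\in B$.
\end{itemize}
The \emph{mirror image} of $\cA$ is $-\cA=\{-a: a\in\cA\}$. We call $-\cP_B$ a \emph{covering family}.
\end{definition}

Thus $\cP_\emptyset=\cD$, and \eqref{eq:ksum} corresponds to $B=\{\one\}$ with $\one\in\Z^k$.

\begin{definition}[Stability]
A family $\cA$ is \emph{stable} if it contains $\cD$, is closed under minors, and is closed under the following \emph{substitution}:
if $(-c,a)\in\cA$ with $c>0$ and $(1,q)\in\cA$ with $q$ an integer vector, then $(cq,a)\in\cA$.
\end{definition}

The family $\cH$ is stable. Indeed, it is closed under minors, and in a substitution $q\le0$ and a positive entry of $a$ divides $c$.
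Each $\cP_B$ is a stable subfamily of $\cH$, since there $q$ is $0$ or some $-e_i$, so that $(cq,a)$ is a minor of $(-c,a)$.

We call $S\subseteq\Z^n$ \emph{polytopal} if it is finite and $S=\conv(S)\cap\Z^n$.
Two families are \emph{equivalent} if they represent the same finite sets.
A family is \emph{universal} if it represents every polytopal set.

\begin{definition}[Characterization]
A set $F$ of operations \emph{characterizes $\cA$ on all sets} (resp., \emph{on finite sets}, \emph{on polytopal sets}) if, for every $n$ and every (resp., every finite, every polytopal) $S\subseteq\Z^n$, the set $S$ is $\cA$-representable if and only if it is $F$-closed.
\end{definition}

Each of these three properties implies the next.
If $F$ characterizes $\cA$, then the operations $y\mapsto-f(-y)$ with $f\in F$ characterize $-\cA$ in the same sense.
We refer to this as \emph{mirror symmetry}.

\begin{definition}
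The \emph{$\cA$-closure} $\cl_\cA(S)$ of $S\subseteq\Z^n$ is the set of all $v\in\Z^n$ such that, for every $a\in\cA\cap\R^n$, some $x\in S$ satisfies $a\cdot x\le a\cdot v$.
\end{definition}

The equality $\cl_\cA(S)=S$ implies that $S$ is $\cA$-representable in two situations.
If $S$ is finite, take a bounding box and one inequality for each point of the box outside $S$.
If $\cA\cap\R^n$ consists of the positive multiples of finitely many integer vectors, take the strongest valid inequality, if any, for each of these vectors.
The empty set is representable for every family.

\begin{lemma}\label{lem:regular}
An operation preserves all $\cD$-representable sets if and only if it is regular.
It preserves all $\cU$-representable sets if and only if it is regular and odd.
\end{lemma}
\begin{proof}
The three conditions of regularity say that $f$ preserves the relations $x_1\ge x_2$, $x_1=0$, and $x_1=x_2+1$.
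Oddness says that $f$ preserves $x_1=-x_2$.
Every DC inequality can be defined from the first three relations, and every UTVPI inequality from all four.
\end{proof}

We finally recall two known theorems.
An operation of arity at least three is a \emph{near-unanimity} operation if it returns $x$ whenever all arguments but at most one equal $x$.

\begin{theorem}[\cite{BaP75}; see also~\cite{JCC98}]\label{thm:BP}
Let $S\subseteq\Z^n$ be closed under a near-unanimity operation of arity $k+1$.
If $\pi_I(v)\in\pi_I(S)$ for all $I\subseteq[n]$ with $1\le|I|\le k$, then $v\in S$.
\end{theorem}

\begin{theorem}[{Cutting-plane proofs; see~\cite[Chapter~23]{Sch86}}]\label{thm:CG}
Suppose that a finite system $Mz\le d$ with integer data has an integer solution, and that all its integer solutions satisfy an inequality $c\cdot z\le\gamma$ with integer data.
Then $c\cdot z\le\gamma'$, for some $\gamma'\le\gamma$, can be derived by finitely many steps of the following kind:
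form a nonnegative rational combination of the available inequalities whose left-hand side is integral, and round its right-hand side down.
\end{theorem}

\section{Coefficient families and closure properties}
\label{sec:closure}

This section prepares the tools for Section~\ref{sec:classification}.
We first pass from operations to coefficient vectors.
For a set $F$ of operations, let $\cA_F$ be the set of all real vectors $a$ such that the set of integer solutions of $a\cdot x\ge\beta$ is $F$-closed for every $\beta\in\R$.

\begin{lemma}\label{lem:saturation}
Suppose that $F$ characterizes $\cA$ on polytopal sets.
Then $\cA_F$ is a family that contains $\cA$ and is equivalent to it.
Moreover, $\cA_F$ and $-\cA_F$ are stable, and every $f\in F$ is regular.
\end{lemma}
\begin{proof}
A half-space is the increasing union of its intersections with boxes, so $\cA\subseteq\cA_F$.
It is then clear that $\cA_F$ is a family.
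A finite $\cA_F$-representable set is polytopal and $F$-closed, and hence $\cA$-representable.

We show that $(1,-1)\in\cA_F$.
For each $N\ge1$, the set $\{(t,t)\in\Z^2:|t|\le N\}$ is polytopal and $F$-closed.
Thus some inequality $a\cdot x\ge\beta$ with $a\in\cA$ holds on it and fails at $(0,1)$, which gives $a_2<\beta\le0$.
This inequality holds at every integer point with $x_1\ge x_2$ and $|x_1|\le N$, and it fails at $(0,t)$ for all $t\ge1$.
Now let $K=\{x\in\Z^2:x_1-x_2\ge c\}$ with $c\in\Z$, and let $v\in\Z^2\setminus K$.
Translating the above inequality by $(v_1,v_1-c)$, with $N$ large, we obtain an $F$-closed set that contains any prescribed finite subset of $K$ and misses $v$.
Hence $K$ is $F$-closed.
Therefore $\cD\subseteq\cA_F$, and Lemma~\ref{lem:regular} gives regularity.

Identifying variables and fixing variables to zero shows that $\cA_F$ is closed under minors.
For substitution, observe that if $c>0$ and $q$, $x$, $z$ are integer vectors, then
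\[
cq\cdot z+a\cdot x\ge\beta\iff\exists y\in\Z:\ -cy+a\cdot x\ge\beta\ \text{ and }\ y+q\cdot z\ge0.
\]
Thus $\cA_F$ is stable, and so is $-\cA_F$ by mirror symmetry.
\end{proof}

The next lemma goes in the opposite direction.

\begin{lemma}\label{lem:interpolation}
Let $\cA\subseteq\cH$ be stable, $X=\{x^{(1)},\dots,x^{(k)}\}\subseteq\Z^n$, and $v\in\cl_\cA(X)$.
Put $Q=\{p\in\Z^n:(1,-p)\in\cA\}$ and
\[
f_{X,v}(y)=\max_{p\in Q}\ \min_{j\in[k]}\ \bigl(y_j-p\cdot(x^{(j)}-v)\bigr)\qquad(y\in\Z^k).
\]
Then $f_{X,v}$ is a regular operation that preserves every $\cA$-representable set, and $f_{X,v}(x^{(1)},\dots,x^{(k)})=v$.
\end{lemma}
\begin{proof}
Write $f=f_{X,v}$ and $d^{(j)}=x^{(j)}-v$.
By assumption,
\begin{equation}\label{eq:hull}
\text{for every $a\in\cA\cap\R^n$ there is $j$ with $a\cdot d^{(j)}\le0$.}
\end{equation}
The set $Q$ contains $0$ and all $e_i$.
For $p\in Q$, the vectors $-p$ and $e_i-p$ are minors of $(1,-p)$ and so belong to $\cA$.
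By \eqref{eq:hull} for $-p$, the inner minimum is at most $\max_jy_j$.
Hence the maximum is attained, $f(0)=0$, and $f$ is regular.
If $y_j=x^{(j)}_i$ for all $j$, the inner minimum equals $v_i+\min_j(e_i-p)\cdot d^{(j)}$.
This is at most $v_i$ by \eqref{eq:hull}, with equality for $p=e_i$.
Thus $f(x^{(1)},\dots,x^{(k)})=v$.

It remains to show that $f$ preserves each inequality with coefficient vector in $\cA$.
Up to scaling and permutation, this vector is $-b$ or $(1,-b)$ with $b\in\R^r$ nonnegative, and $b$ is integral in the second case.
Take $y^1,\dots,y^r\in\Z^k$, let $p^t\in Q$ attain the maximum for $y^t$, and put $p=\sum_tb_tp^t$.
Since $y^t_j\ge f(y^t)+p^t\cdot d^{(j)}$, we have
\begin{equation}\label{eq:sum}
\sum_tb_ty^t_j\ \ge\ \sum_tb_tf(y^t)+p\cdot d^{(j)}\qquad(j\in[k]).
\end{equation}
By substitution we can replace each entry $-b_t$ with the block $-b_tp^t$, and by taking a minor we can add up these blocks.
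Hence $-b\in\cA$ implies $-p\in\cA$, and $(1,-b)\in\cA$ implies $p\in Q$.

In the first case, \eqref{eq:hull} and \eqref{eq:sum} give $\sum_tb_tf(y^t)\le\max_j\sum_tb_ty^t_j$, as required.
In the second case, suppose that $y^0_j\ge\sum_tb_ty^t_j+\beta$ for all $j$.
Then \eqref{eq:sum} gives
$f(y^0)\ge\min_j(y^0_j-p\cdot d^{(j)})\ge\sum_tb_tf(y^t)+\beta$.
\end{proof}

Lemma~\ref{lem:interpolation} supplies infinitely many operations.
The following lemma will allow us to keep finitely many of them.
Let $h(x,y)=\lfloor\frac{x+y}{2}\rfloor$.

\begin{lemma}\label{lem:local}
Suppose that $\cA\cap\R^n$ consists of the positive multiples of finitely many integer vectors.
Then there is an integer $R_n$, depending only on $\cA$ and $n$, with the following property.
If $S\subseteq\Z^n$ is closed under $h$ and contains $\cl_\cA(X)$ for every $X\subseteq S$ of diameter at most $R_n$, then $S$ is $\cA$-representable.
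\end{lemma}
\begin{proof}
Let $A$ be the finite set of integer vectors, and let $L=\max_{a\in A}\|a\|_1$.
For $d\in\Z^n$, let $C_d$ be the cone of all $g$ such that, for every $a\in A$, we have $a\cdot g\ge0$ if $a\cdot d\ge0$ and $a\cdot g\le0$ if $a\cdot d\le0$.
There are finitely many such cones, and the integer points of each form a finitely generated monoid (Gordan's lemma; see~\cite[Theorem~16.4]{Sch86}).
Hence there is an integer $G\ge1$ such that every $d$ is a sum of integer vectors in $C_d$ of norm at most $G$.
Fix such a sum for each $d$ and call its terms the \emph{pieces} of $d$.
If $g$ is the sum of some pieces of $x-y$, then $a\cdot(y+g)$ lies between $a\cdot y$ and $a\cdot x$ for all $a\in A$, so
\begin{equation}\label{eq:pieces}
y+g\in\cl_\cA(\{x,y\}).
\end{equation}
Put $M=LG(G+1)+2$ and $R_n=2M$.

Suppose that $S$ satisfies the assumptions but $\cl_\cA(S)\ne S$.
Move from a point of $S$ to a point of $\cl_\cA(S)\setminus S$ by adding the pieces of their difference one at a time.
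By \eqref{eq:pieces} we stay in $\cl_\cA(S)$.
Thus there are $w\in S$ and $v\in\cl_\cA(S)\setminus S$ with $\|v-w\|\le G$.

Fix $a\in A$.
Among all $x\in S$ with $a\cdot x\le a\cdot v$, choose one that minimizes $D=\|x-w\|$.
We claim that $D<M$.
Otherwise, choose an integer $t\ge0$ with $M\le D/2^t<2M$.
Applying $h(x,\cdot)$ to $w$ a total of $t$ times gives $y=x+\lfloor(w-x)/2^t\rfloor\in S$.
This point is within distance one of the point $x+(w-x)/2^t$ on the segment from $x$ to $w$.
Since $a\cdot w\le a\cdot v+LG$, we obtain
\[
\|y-x\|\le2M,\qquad\|y-w\|\le D-M+1,\qquad a\cdot y\le a\cdot v+L(G+1).
\]
Consider the pieces $g$ of $x-y$ with $a\cdot g\le-1$.
Add $L(G+1)$ of them to $y$, or all of them if there are fewer, and call the result $y'$.
In the first case $a\cdot y'\le a\cdot v$, and in the second case $a\cdot y'\le a\cdot x\le a\cdot v$.
Moreover, $y'\in S$ by \eqref{eq:pieces}, and $\|y'-w\|\le D-M+1+LG(G+1)<D$.
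This contradicts the choice of $x$ and proves the claim.

The points $x$ chosen for all $a\in A$ therefore form a set $X\subseteq S$ of diameter at most $R_n$ with $v\in\cl_\cA(X)$.
Hence $v\in S$, a contradiction.
\end{proof}

\section{Classification of the families characterized by operations}
\label{sec:classification}

\subsection{Main results}

The necessity parts of our theorems rest on the following proposition, which is proved in Subsection~\ref{subsec:remaining}.

\begin{proposition}\label{prop:three}
Suppose that $F$ characterizes a family $\cA$ on polytopal sets and contains a nontrivial operation.
Then $\cA_F=\cU$, $\cA_F\subseteq\cH$, or $\cA_F\subseteq-\cH$.
\end{proposition}

If $F$ characterizes $\cA$ on finite sets, then it automatically contains a nontrivial operation, because $\{0,2\}\subseteq\Z$ is not representable.

\begin{theorem}[Classification on all sets]\label{thm:all}
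For a coefficient family $\cA$, the following are equivalent.
\begin{itemize}
\item[(i)] Some set of operations characterizes $\cA$ on all sets.
\item[(ii)] A single operation characterizes $\cA$ on all sets.
\item[(iii)] $\cA=\cU$, or $\cA=\cP_B$ or $\cA=-\cP_B$ for a finite set $B$ of nonnegative integer vectors.
\end{itemize}
\end{theorem}
\begin{proof}
(ii) $\Rightarrow$ (i) is clear.

(iii) $\Rightarrow$ (ii):
For $\cU$, see Corollary~\ref{cor:mean}.
By mirror symmetry it remains to treat $\cA=\cP_B$.
Let $k\ge2$ bound the number of nonzero entries of the vectors in $B$, and let $\nu$ return the second smallest of its $k+1$ arguments, counted with multiplicity.
This is a near-unanimity operation.
With $R_n$ from Lemma~\ref{lem:local}, put
\[
F=\{\nu,h\}\cup\bigl\{f_{X,v}: n\le k,\ \emptyset\ne X\subseteq\{0,\dots,R_n\}^n,\ v\in\cl_\cA(X)\bigr\}.
\]
This is a finite set of regular operations.

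Every $\cA$-representable set is $F$-closed.
By Lemmas~\ref{lem:regular} and~\ref{lem:interpolation}, we only need to check $h$ and $\nu$ on an inequality $b\cdot x\le c$, where $b\ge0$ has at most $k$ nonzero entries.
The operation $h$ preserves it because $h(x,y)\le\frac{x+y}{2}$.
For $\nu$, in each coordinate at most one of the $k+1$ arguments is smaller than the result.
Hence some argument is at least the result on the whole support of $b$, and the inequality is preserved.

Conversely, let $S$ be $F$-closed.
Each projection of $S$ onto at most $k$ coordinates is $F$-closed, and so are its translates.
It therefore satisfies the assumptions of Lemma~\ref{lem:local} and is $\cA$-representable.
By Theorem~\ref{thm:BP}, the union of these systems represents $S$.

To reach a single operation, we use the standard composition
\[
(f*g)(y_{11},\dots,y_{rs})=f\bigl(g(y_{11},\dots,y_{1s}),\dots,g(y_{r1},\dots,y_{rs})\bigr).
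\]
If $f$ and $g$ are regular, then so is $f*g$, and both $f$ and $g$ are recovered from it by identifying variables.
Thus $f*g$ has the same closed sets as $\{f,g\}$, and we can merge the members of $F$ one by one.

(i) $\Rightarrow$ (iii):
Let $F$ characterize $\cA$ on all sets.
We begin with an observation.
Let $a\ne0$, and let $S\ne\Z^n$ be an $F$-closed set containing all integer points with $a\cdot x>0$.
A representation of $S$ has at least one nonzero row, and each such row $a'$ is bounded below on $S$.
Hence $a'\cdot d\ge0$ for every integer vector $d$ with $a\cdot d>0$, and by scaling and continuity for every real $d$ with $a\cdot d\ge0$.
Thus $a'$ is a positive multiple of $a$, and we conclude that
\begin{equation}\label{eq:halfspace}
a\in\cA\quad\text{and}\quad S=\{x\in\Z^n:a\cdot x\ge\beta\}\ \text{ for some }\beta.
\end{equation}
In particular, $\cA=\cA_F$.

We claim that the nonzero vectors of $\cA\cap\R^2$ have finitely many directions, all of them rational.
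For $a\in\cA$, the set $S_a$ of integer points with $a\cdot x>0$ is an increasing union of $F$-closed sets, and hence is $F$-closed.
If $a\in\cA\cap\R^2$ has irrational direction, then $0\notin S_a$ and $\inf_{x\in S_a}a\cdot x=0$, contrary to \eqref{eq:halfspace}.
If there are infinitely many directions, then by compactness there are orthonormal vectors $a,a'$ and numbers $\varepsilon_m\downarrow0$ with $a+\varepsilon_ma'\in\cA$.
The set
\[
S=\bigcup_{N}\bigcap_{m\ge N}S_{a+\varepsilon_ma'}=\{x\in\Z^2: a\cdot x>0,\ \text{or}\ a\cdot x=0\text{ and }a'\cdot x>0\}
\]
is $F$-closed.
Whether or not $a$ has rational direction, $0\notin S$ and $\inf_{x\in S}a\cdot x=0$.
This again contradicts \eqref{eq:halfspace}, and the claim follows.

Suppose that $\cA\ne\cU$.
By Proposition~\ref{prop:three}, Lemma~\ref{lem:saturation}, and mirror symmetry, we may assume that $\cA$ is a stable subfamily of $\cH$.
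If $(1,-p)\in\cA$ and $m=\sum_ip_i\ge2$, then $\cA$ contains the minor $(1,-m)$ and, by substitution, $(1,-m^t)$ for all $t\ge1$.
This contradicts the claim, so every vector of $\cA$ with a positive entry lies in $\cD$.
A nonpositive vector of $\cA$ with $r\ge2$ nonzero entries has a two-dimensional minor whose entries have ratio at least $r-1$.
By the claim, $r$ is bounded, and the ratio of any two nonzero entries lies in a fixed finite set of rationals.
Hence, up to scaling, permutation, and zero entries, the nonpositive vectors of $\cA$ form a finite set $-B$ of integer vectors, and $\cA=\cP_B$.
\end{proof}

\begin{theorem}[Classification on finite and polytopal sets]\label{thm:finite}
For a coefficient family $\cA$, the following are equivalent.
\begin{itemize}
\item[(i)] $\cA$ is not universal, and some set of operations characterizes $\cA$ on polytopal sets.
\item[(ii)] Some set of operations characterizes $\cA$ on finite sets.
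\item[(iii)] $\cA$ is equivalent to $\cU$, or one of $\cA$ and $-\cA$ is equivalent to a stable subfamily of $\cH$.
\end{itemize}
Every such family is contained in $\cU$, $\cH$, or $-\cH$, and these three are the maximal ones.
\end{theorem}
\begin{proof}
(i) $\Rightarrow$ (iii):
Since $\cA$ is not universal, a characterizing set contains a nontrivial operation.
Apply Lemma~\ref{lem:saturation} and Proposition~\ref{prop:three}.

(iii) $\Rightarrow$ (ii):
For $\cU$, use Theorem~\ref{thm:all}.
Otherwise, we may assume that $\cA$ is a stable subfamily of $\cH$.
Let $F$ consist of all operations $f_{X,v}$ of Lemma~\ref{lem:interpolation}.
Representable sets are $F$-closed.
A nonempty finite $F$-closed set $S$ contains every $v\in\cl_\cA(S)$, as it is closed under $f_{S,v}$, and so it is representable.

(ii) $\Rightarrow$ (i):
By Lemma~\ref{lem:saturation} and Proposition~\ref{prop:three}, $\cA$ is contained in $\cU$, $\cH$, or $-\cH$.
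Accordingly, all representable sets are closed under the median, the minimum, or the maximum.
The polytopal set $\{e_1,e_2,e_3\}\subseteq\Z^3$ is closed under none of these, so $\cA$ is not universal.

Finally, $\cU$, $\cH$, and $-\cH$ satisfy (iii) and are pairwise incomparable.
\end{proof}

\begin{remark}
Both theorems remain valid if infinite systems are allowed, as in~\cite{KMYY26}.
A finite set needs only finitely many inequalities, as does any set for the families $\cU$ and $\pm\cP_B$, and the derivation of \eqref{eq:halfspace} does not use finiteness.
\end{remark}

For $\cH$, the operations can be given a simple arithmetic form.
The case of $-\cH$ follows by rounding up instead of down.

\begin{definition}[Chv\'atal operation]
Each variable $y_j$ is an \emph{expression} of \emph{weight} one.
Let $E_1,\dots,E_r$ be expressions of weights $w_1,\dots,w_r$, where $r\ge0$ and repetitions are allowed.
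If a positive integer $N$ divides $\sum_sw_s$, then $\lfloor\frac1N\sum_sE_s\rfloor$ is an expression of weight $\frac1N\sum_sw_s$.
A \emph{Chv\'atal operation} is an operation given by an expression of weight one.
\end{definition}

For example, $\lfloor(y_1+\dots+y_k)/k\rfloor$ is a Chv\'atal operation, and the constant $0$ is an expression of weight zero.

\begin{theorem}\label{thm:horn}
A finite set $S\subseteq\Z^n$ is $\cH$-representable if and only if it is closed under all Chv\'atal operations.
No finite set of operations characterizes $\cH$ on finite sets.
\end{theorem}
\begin{proof}
We begin with necessity.
By induction, an expression $E$ of weight $w$ is monotone and satisfies $E(0)=0$, $E(y+\one)=E(y)+w$, and $E(y+y')\ge E(y)+E(y')$.
Hence a Chv\'atal operation $f$ is regular and preserves $x_1\ge x_2+x_3$.
This relation and the DC inequalities define every inequality with coefficient vector $(1,-b)$ or $-b$, where $b$ is a nonnegative integer vector.
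For $-b$, preservation means that $\sum_tb_tf(y^t)\le\max_j\sum_tb_ty^t_j$ for all $y^t$.
This extends to real $b\ge0$ by scaling and continuity.

For sufficiency, let $S=\{x^{(1)},\dots,x^{(k)}\}$ be closed under all Chv\'atal operations, and let $v\in\cl_\cH(S)$.
By translation, assume that $v=0$.
Fix $i\in[n]$ and consider the following system in the unknowns $(p,\beta)\in\R^n\times\R$:
\[
-p\le0,\qquad x^{(j)}\cdot p+\beta\le x^{(j)}_i\quad(j\in[k]).
\]
It has an integer solution with $p=0$.
Every integer solution satisfies $\beta\le0$, because $e_i-p\in\cH$ and $0\in\cl_\cH(S)$.

Say that an expression $E$ \emph{witnesses} an inequality $u\cdot p+w\beta\le\gamma$ if $E$ has weight $w$ and the vector $z=E(x^{(1)},\dots,x^{(k)})$ satisfies $z\ge u$ and $z_i\le\gamma$.
The inequalities of the system are witnessed by $0$ and by the variables $y_j$.
Suppose that a step of Theorem~\ref{thm:CG} combines inequalities witnessed by $E_s$ with multipliers $N_s/N$, where the $N_s$ and $N$ are integers.
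Since the new left-hand side is integral, $\lfloor\frac1N\sum_sN_sE_s\rfloor$ is an expression, and it witnesses the new inequality.
By Theorem~\ref{thm:CG}, the inequality $\beta\le0$ is therefore witnessed, necessarily by a Chv\'atal operation.
This yields $z^{(i)}\in S$ with $z^{(i)}\ge0$ and $z^{(i)}_i=0$.

Choose a nonnegative $z\in S$ with the least coordinate sum.
If $z_i>0$ for some $i$, then for large $N$ the point $\lfloor((N-1)z+z^{(i)})/N\rfloor\in S$ is nonnegative and has a smaller sum.
Hence $z=0$, and $S=\cl_\cH(S)$.

For the last statement, let $F$ characterize $\cH$ on finite sets.
By Lemma~\ref{lem:saturation}, each $f\in F$ is regular and superadditive.
If $f(-e_j)=0$, then $f(y)\ge f(y-e_j)\ge f(y)$ for all $y$, so $f$ ignores its $j$th argument.
Deleting such arguments, we may assume that $f(-e_j)=-1$ for all $j$.
For a prime $q$, the set
\[
\{x\in\Z^2:x\ge0,\ x_1+x_2\le q-1\}\cup\{(q,0),(0,q)\}
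\]
is not polytopal, whereas the triangle $x\ge0$, $x_1+x_2\le q$ is given by an $\cH$-system.
Hence some $f\in F$ maps points of this set to $(s,q-s)$ with $0<s<q$.
Let $y$ and $y'$ list the first and second coordinates of these points.
Then $y+y'\le q\one$ and $f(y+y')\ge q$, which forces $y+y'=q\one$.
Thus $y=q\one_J$ for some $J$, with $f(q\one_J)=s$ and $f(-q\one_J)=-s$.
Superadditivity and $f(0)=0$ now give $f(mq\one_J)=ms$ for all $m\ge1$.
If the same pair $(f,J)$ arose for another prime $q'$ with value $s'$, then $q's=qs'$, which is impossible as $0<s<q$.
Therefore $F$ is infinite.
\end{proof}

\subsection{Remaining proofs}
\label{subsec:remaining}

We now prove Proposition~\ref{prop:three}.
The idea is that unsuitable coefficients define a closed set with a hole, and that one extra variable turns this set into a polytopal one.
The inequalities needed to represent the new set then force all operations to be trivial.

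Throughout this subsection, $F$ characterizes $\cA$ on polytopal sets and contains a nontrivial operation, and ``closed'' means $F$-closed.
By Lemma~\ref{lem:saturation}, we may assume that $\cA=\cA_F$.
For signs $\sigma,\tau\in\{+1,-1\}$, we say that \emph{type $(\sigma,\tau)$ occurs} if $(\sigma\gamma,\tau)\in\cA$ for some real $\gamma>1$.
We use three simple facts.
\begin{itemize}
\item[(A)] If $a\in\cA$ has no zero entry, then a finite integer box with its unique minimizer of $a\cdot x$ removed is closed. To see this, take a right-hand side slightly above the minimum.
\item[(B)] If $(1,1)\in\cA$, then any negative entry of a vector in $\cA$ may be replaced by its absolute value. This is substitution with $q=(1)$.
\item[(C)] If $(p,q,r)\in\cA$ with $p,q>0$ and $r\ne0$, then type $(+,+)$ occurs. If $p\ne q$, take the minor $(p,q)$. If $p=q$, then (B) applies and gives $(p+|r|,p)\in\cA$.
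\end{itemize}

\begin{lemma}\label{lem:Tm}
For no integer $m\ge1$ is the following set closed:
\[
T_m=\{(u,w)\in\Z^2:\ |u|\le1,\ |w|\le m,\ w\ge1\text{ if }u=0,\ w=m\text{ if }u=1\}.
\]
\end{lemma}
\begin{proof}
Suppose that $T_m$ is closed. Then so is
\[
S=\{(u,w,s)\in\Z^3:(u,w)\in T_m,\ 0\le s\le1,\ u\le s\le w+m\}.
\]
We check that $S$ is polytopal.
An integer point of $\conv(S)$ lies in the convex hull of one of the layers $s=0$ and $s=1$.
It satisfies the linear constraints above, and $u=1$ implies $w=m$.
It remains to show that $u=0$ implies $w\ge1$.
In the layer $s=0$, this holds because $u\le0$ there, so that $u=0$ defines a face.
In the layer $s=1$, it follows from the valid inequality $2w\ge(2m-1)u+1$.

Hence $S$ is $\cA$-representable.
For each $s\in\{0,1\}$, there is thus $a\in\cA$ with $a\cdot x>a\cdot(0,0,s)$ for all $x\in\conv(S)$.
The set $\conv(S)$ contains $(-1,0,s)$, $(0,1,s)$, and the midpoint $(0,0,\frac12)$ of $(1,m,1)$ and $(-1,-m,0)$.
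Therefore $a$ has signs $(-,+,+)$ for $s=0$ and $(-,+,-)$ for $s=1$.
By (C) and its mirror image, $(\gamma,1)\in\cA$ and $(-\gamma',-1)\in\cA$ for some $\gamma,\gamma'>1$.
By (A), the sets $\{0,1\}^3\setminus\{(1,0,0)\}$ and $\{0,1\}^3\setminus\{(1,0,1)\}$ are closed.

Let $f\in F$ have arity $k$. We show that $f$ is trivial, which gives a contradiction.
The collection $\mathcal J=\{J\subseteq[k]:f(\one_J)=1\}$ is upward closed, contains $[k]$, and does not contain $\emptyset$.
The second Boolean set, applied to $(\one_J,\one_{J\cap J'},\one_{J'})$, shows that $\mathcal J$ is closed under intersection.
The first, applied to $(\one_{J\cup J'},\one_J,\one_{J'})$, shows that $J\cup J'\in\mathcal J$ implies $J\in\mathcal J$ or $J'\in\mathcal J$.
Hence the least member of $\mathcal J$ is a singleton, say $\{1\}$, and $f(y)=y_1$ on $\{0,1\}^k$.

Assume inductively that $f(z)=z_1$ on $\{0,d\}^k$, and let $y\in\{0,d+1\}^k$.
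Define $z$ by $(z_j,y_j)\in\{(d,0),(0,d+1)\}$ for all $j$.
Then $\gamma z_j+y_j>d$ and $\gamma'z_j+y_j<\gamma'd+1$ for all $j$.
Since $(\gamma,1),(-\gamma',-1)\in\cA_F$, it follows that
\[
\gamma z_1+f(y)>d\qquad\text{and}\qquad\gamma'z_1+f(y)<\gamma'd+1.
\]
Recall that $0\le f(y)\le d+1$.
If $y_1=d+1$, the first inequality gives $f(y)=d+1$.
If $y_1=0$, the second gives $f(y)=0$.
Thus $f(y)=y_1$ on $\{0,d\}^k$ for every $d\ge1$.

Finally, any $y\in\Z^k$ lies between $y_1\one-d(\one-e_1)$ and $y_1\one+d(\one-e_1)$ for large $d$.
By regularity, $f$ takes the value $y_1$ at both vectors, and so $f(y)=y_1$.
\end{proof}

\begin{lemma}\label{lem:integer}
If $(1,-\gamma)\in\cA$ and $\gamma>1$, then $\gamma$ is an integer.
\end{lemma}
\begin{proof}
Suppose not, and put $\ell=\lfloor\gamma\rfloor$.
Choose $\eta>0$ so small that $2\eta\le\gamma-1$ and that $\lceil\gamma u+\eta\rceil$ equals $-\ell$, $1$, and $\ell+1$ for $u=-1$, $0$, and $1$, respectively.
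The set
\[
T=\{(u,w)\in\Z^2:\exists y\in\Z,\ y\ge\gamma u+\eta,\ w\ge\gamma(y-1)+\eta\}
\]
is closed.
For $u=-1,0,1$, the least $w$ with $(u,w)\in T$ is
\[
\lceil-\gamma(\ell+1)+\eta\rceil,\qquad1,\qquad m:=\lceil\gamma\ell+\eta\rceil,
\]
respectively.
The first value is at most $-m$, since $m<\gamma\ell+\eta+1\le\gamma(\ell+1)-\eta$.
Hence the intersection of $T$ with the box $|u|\le1$, $|w|\le m$ is $T_m$, contrary to Lemma~\ref{lem:Tm}.
\end{proof}

\begin{lemma}\label{lem:types}
For any signs $\tau,\tau'$, the types $(+,\tau)$ and $(-,\tau')$ do not both occur.
\end{lemma}
\begin{proof}
Suppose that $(\gamma,\tau),(-\gamma',\tau')\in\cA$ with $\gamma,\gamma'>1$, and put $\eta=\min\{1,\gamma-1,\gamma'-1\}$.
Eliminating $y\in\{0,1\}$ from $\gamma y+\tau u\ge\eta$ and $\gamma'(1-y)+\tau'w\ge\eta$ shows that
\[
T=\{(u,w)\in\{-1,0,1\}^2:\tau u=1\text{ or }\tau'w=1\}
\]
is closed.

\paragraph*{Case 1: $\tau\ne\tau'$.}
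Up to exchanging the coordinates, $T=T_1$. This contradicts Lemma~\ref{lem:Tm}.

\paragraph*{Case 2: $\tau=\tau'$.}
By mirror symmetry, assume that $\tau=\tau'=-1$. Let
\[
S=\{(u,w,s)\in\{-1,0,1\}^3:(u,w)\in T,\ s\ge u,\ s\ge w-1,\ s+w\le1\}.
\]
The last condition only removes $(s,w)=(1,1)$, so $S$ is closed by (A) applied to $(-\gamma',-1)$.
On $S$ we have $u+w\le0$, with equality only at $(1,-1,1)$ and $(-1,1,0)$.
An integer point of $\conv(S)\setminus S$ must therefore have $(u,w)=(0,0)$.
It must then be the midpoint $(0,0,\frac12)$ of these two points, which is not integral.
Hence $S$ is polytopal and $\cA$-representable.

Since $0\notin S$, some $a\in\cA$ satisfies $a\cdot x>0$ on $\conv(S)$.
The points $(0,0,\frac12)$ and $(-1,0,-1)$ give $-a_1>a_3>0$.
Thus type $(-,+)$ occurs together with type $(+,-)$, which was excluded in Case~1.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:three}]
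By Lemma~\ref{lem:types} and mirror symmetry, we may assume that neither type $(+,+)$ nor type $(+,-)$ occurs.
Taking minors, we see that a positive entry of a vector in $\cA$ has the least absolute value among its nonzero entries.

Suppose first that $(1,1)\notin\cA$.
Then every vector in $\cA$ has at most one positive entry, and by Lemma~\ref{lem:integer} such an entry divides the others.
Hence $\cA\subseteq\cH$.

Suppose next that $(1,1)\in\cA$.
For $a\in\cA$, the vector $(|a_1|,\dots,|a_n|)$ belongs to $\cA$ by (B).
Its nonzero entries are therefore equal, and by (C) there are at most two of them.
Hence $\cA\subseteq\cU$.
If $(-1,-1)\in\cA$, then $\cA=\cU$, and otherwise $\cA\subseteq-\cH$.
\end{proof}

\subsection{TVPI and Horn representability cannot be characterized by any operations}

The TVPI family consists of the vectors with at most two nonzero entries, and the Horn family of those with at most one positive entry.

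\begin{corollary}\label{cor:no}
No set of operations characterizes the TVPI family or the Horn family, even on polytopal sets.
\end{corollary}
\begin{proof}
Neither family is universal, since a TVPI or Horn inequality that holds at $e_1,e_2,e_3\in\Z^3$ also holds at $0$.
Both contain $(2,-3)$, which lies in none of $\cU$, $\cH$, and $-\cH$.
Now apply Theorem~\ref{thm:finite}.
\end{proof}

For the minimum operation, about which~\cite{KMYY24} asks, there is a counterexample with three points.

\begin{example}
Let $S=\{(0,0,0),(2,2,3),(3,4,3)\}$.
This set is a chain, so it is closed under the minimum.
The cross product of its two nonzero points is $(-6,3,2)$, whose entries have no common divisor.
These points therefore form a basis of the lattice of integer points in their plane, and $S$ is polytopal.
A Horn polyhedron containing $S$ contains $(1,1,\frac32)$ and $(1,\frac43,1)$ by convexity.
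Since Horn inequalities are preserved by the minimum also over the reals, it contains $(1,1,1)\notin S$.
Hence $S$ is not representable by a Horn system.
\end{example}

\section{Characterizing the operations for UTVPI systems}
\label{sec:utvpi}

We now fix the family $\cU$ and let the operations vary.
A set $S\subseteq\Z^n$ is \emph{connected} if any two of its points are joined by a sequence in $S$ whose consecutive members are at distance at most one.
Define
\[
\step(x,y)=x+{\rm sgn}(y-x)=\median(x-1,y,x+1).
\]
This operation is regular and odd.
We call replacing $x$ by $\step(x,y)$ a \emph{step from $x$ toward $y$}.

We first show that connectedness and local conditions suffice, in analogy with the Tietze--Nakajima theorem on locally convex sets.

\begin{theorem}\label{thm:local}
A set $S\subseteq\Z^n$ is $\cU$-representable if and only if the following hold.
\begin{itemize}
\item[(i)] $S$ is connected.
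\item[(ii)] $\mu(x,y)\in S$ for all $x,y\in S$ at distance two.
\item[(iii)] $\median(x,y,z)\in S$ for all $x,y,z\in S$ at pairwise distance at most one.
\end{itemize}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:regular}, a $\cU$-representable set is closed under $\step$, $\mu$, and $\median$, which gives (i)--(iii).

Conversely, assume (i)--(iii) and $S\ne\emptyset$.
We first show that $S$ is closed under $\step$.
If $x,y\in S$ and $\|x-y\|\le2$, then $\step(x,y)=\mu(y,x)\in S$.
For arbitrary $x,y\in S$, take a sequence $x=z^0,\dots,z^m=y$ in $S$, with $m\ge1$, whose differences $d^s=z^s-z^{s-1}$ have norm at most one.
Among such sequences of this length, choose one that minimizes $\sum_ss\|d^s\|_1$.
For $0<s<m$, we may replace $z^s$ by $\step(z^{s-1},z^{s+1})\in S$.
This changes a pair $(d^s_i,d^{s+1}_i)=(0,\pm1)$ into $(\pm1,0)$ and a pair $(\pm1,\mp1)$ into $(0,0)$, and leaves all other pairs unchanged.
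By minimality, pairs of these two kinds do not appear.
Hence each sequence $(d^1_i,\dots,d^m_i)$ has the form $\pm(1,\dots,1,0,\dots,0)$, and $\step(x,y)=z^1\in S$.

It remains to separate each $v\in\Z^n\setminus S$ from $S$ by a UTVPI inequality.
Choose a minimal nonempty $I$ such that $\pi_I(v)\notin T:=\pi_I(S)$.
The assumptions are invariant under translations and under permutations and sign changes of coordinates, so we may assume that $v=0$ and $I=[r]$.
By minimality, $T$ has a nonzero point on each coordinate axis.
After sign changes, there is a least positive integer $t_i$ with $t_ie_i\in T$.
Since $T$ is closed under $\step$ and $0\notin T$, it contains no point $te_i$ with $t<t_i$.

If $r=1$, then $x_1\ge1$ holds on $S$.

If $r=2$, then $x_1+x_2\ge1$ holds on $S$.
Otherwise, there is $y\in T$ with $y_1+y_2\le0$ and, by symmetry, $y_1\le0$.
Taking $-y_1$ steps from $y$ toward $t_1e_1$ leads to a point $te_2\in T$ with $t\le0$, a contradiction.

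Finally, we show that $r\ge3$ is impossible.
Taking $t_i$ steps from $t_ie_i$ toward $t_je_j$ leads to $\min\{t_i,t_j\}e_j$.
Hence all $t_i$ have the same value $t$.
If $t\ge2$, then one step from $te_1$ toward $te_2$, followed by $t-1$ steps toward $te_3$, leads to $(t-1)e_3\notin T$.
Thus $t=1$, and $e_1,e_2,e_3$ have preimages $x,y,z\in S$.
Put $y'=\step(x,y)$ and $z'=\step(y',\step(x,z))$.
These points belong to $S$ and still project to $e_2$ and $e_3$.
Each coordinate of $z'$ lies between those of $y'$ and $\step(x,z)$, so $x,y',z'$ are at pairwise distance at most one.
By (iii), their median is in $S$.
It projects to $0$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:bases}
A set $F$ of operations characterizes $\cU$ on all sets if and only if the following hold.
\begin{itemize}
\item[(i)] Every operation in $F$ is regular and odd.
\item[(ii)] None of the sets $\{0,d\}\subseteq\Z$ with $d\ge2$ is $F$-closed.
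\item[(iii)] The set $\{e_1,e_2,e_3\}\subseteq\Z^3$ is not $F$-closed.
\end{itemize}
\end{theorem}
\begin{proof}
The conditions are necessary by Lemma~\ref{lem:regular} and because the sets in (ii) and (iii) are not $\cU$-representable.
Conversely, assume (i)--(iii).
By Lemma~\ref{lem:regular}, it suffices to verify the conditions of Theorem~\ref{thm:local} for an $F$-closed set $S$.

Let $d\ge2$.
By (ii), identifying variables in a member of $F$ gives a regular odd binary operation $g_d$ that preserves $S$ and satisfies $0<g_d(0,d)<d$.
Put $\varphi_d(t)=g_d(0,t)$, so that $g_d(x,y)=x+\varphi_d(y-x)$.
Both $\varphi_d(t)$ and $t-\varphi_d(t)=g_d(t,0)$ are odd and nondecreasing.
Hence, if $\|x-y\|=d$, then $g_d(x,y)$ is at distance less than $d$ from both $x$ and $y$.
By induction on $d$, the set $S$ is connected.

For $d=2$, we have $\varphi_2(2)=1$ and $\varphi_2(1)\in\{0,1\}$.
On pairs at distance at most two, $\mu(x,y)$ therefore equals $g_2(x,y)$ if $\varphi_2(1)=0$, and $g_2(y,x)$ if $\varphi_2(1)=1$.
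This gives the second condition.

By (iii), rearranging and identifying variables in a member of $F$ gives a regular odd ternary operation $g$ that preserves $S$ and for which $(g(1,0,0),g(0,1,0),g(0,0,1))$ is not a unit vector.
Note that $g(\one-y)=1-g(y)$.
If $g(1,0,0)=1$, then $g(0,1,1)=0$, and by monotonicity the other two entries are zero, a contradiction.
By symmetry, all three entries are zero.
Thus $g$ agrees with the median on $\{0,1\}^3$, and by regularity on $\{c,c+1\}^3$ for every $c$.
This gives the third condition.
\end{proof}

For $F=\{\mu,\median\}$, Theorem~\ref{thm:bases} is the characterization in~\cite{KMYY24}.
Another choice gives the following.

\begin{corollary}\label{cor:mean}
A set $S\subseteq\Z^n$ is representable by a UTVPI system if and only if it is closed under
\[
\rho(x,y,z)=\left\lfloor\frac{x+y+z+1}{3}\right\rfloor,
\]
the integer nearest to the mean of $x$, $y$, and $z$.
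No set of operations of arity at most two characterizes $\cU$ on all sets.
\end{corollary}
\begin{proof}
The operation $\rho$ is regular and odd, $0<\rho(0,0,d)<d$ for $d\ge2$, and $\rho(e_1,e_2,e_3)=0$.
A regular odd operation of arity at most two returns a fixed argument on $\{0,1\}$, so it preserves $\{e_1,e_2,e_3\}$.
Both statements now follow from Theorem~\ref{thm:bases}.
\end{proof}

\section{Conclusion and future work}
\label{sec:conclusion}

We have classified the coefficient families that are characterized by closedness under operations on all sets, on finite sets, and on polytopal sets.
Apart from the universal families in the last setting, UTVPI is the only one that is neither Horn nor the mirror image of a Horn subfamily.
We have also found all sets of operations that characterize it.

Two questions remain.
The operation that we construct for a packing family has large arity, and we do not know the least possible arity, even for \eqref{eq:ksum} with $k=3$.
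Also, finitely many operations suffice on finite sets for every $\cP_B$ but not for $\cH$, and we have not determined for which stable subfamilies of $\cH$ they suffice.

\end{document}
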